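# Sketching with Benchmark Test Scores: The Optimal Factor 1 − 1/e from a Constant Number of Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a team of $k$ agents with independent random performances, using only test scores computed separately for each agent. Sekar, Vojnovic and Yun obtained a $1/7.328$-approximation under diminishing returns conditions on the production function. Under the same conditions we obtain a $(1-1/e-\varepsilon)$-approximation from $O(\varepsilon^{-1}\log(1/\varepsilon))$ randomized scores per agent, a number independent of the team size. The factor is optimal for short scores. Each agent reports its rounded individual value and $O_\varepsilon(\log\log k)$ further bits, whereas exceeding $1-1/e$ by a constant requires $\Omega(\log k)$ bits, even with unlimited computation. The main tool is a sketch that approximates the utility of every team within a factor $e/(e-1)$. With $O(\varepsilon^{-1}\log(k/\varepsilon))$ deterministic scores per agent and project, it also improves the guarantee for submodular welfare maximization from $\Omega(1/\log k)$ to $1-1/e-\varepsilon$.

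## 1 Introduction

Submodular functions model groups in which a new member adds less as the group grows. Given a set of agents $N=\{1,\dots,n\}$ and a monotone submodular utility $u$, the *submodular function maximization* problem is

$$\text{maximize } u(S)\quad\text{subject to } |S|=k. \tag{1}$$

With $m$ projects, each having its own utility and team size, it becomes the *submodular welfare maximization* problem:

$$\text{maximize } \sum_{j=1}^m u_j(S_j)\quad\text{over disjoint } S_1,\dots,S_m \text{ with } |S_j|=k_j. \tag{2}$$

**Team Selection with Random Performances.** In the model of Kleinberg and Raghu [KR15], agent $i$ has a random performance $X_i$, and $u(S)$ is the expectation of a production function of the performances in $S$. If $u$ can be evaluated on arbitrary teams, the greedy algorithm achieves $1-1/e$ for Problem (1) [NWF78]. An employer, however, can usually test only one candidate at a time.

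**The Cost of Testing Agents Separately.** Sekar, Vojnovic and Yun [SVY16, SVY21] score an agent by the value of a team of its independent replicas. Their main theorem states that, for a broad class of production functions, the $k$ best-scoring agents give a $1/7.328$-approximation. We ask how much of the gap to $1-1/e$ is inherent in summarizing each agent by a few numbers.

Ranking by one score cannot close this gap, as the standard tight example for the prophet inequality shows. Let a team produce its best performance. Take $k$ agents who always perform $1$, and $k$ who perform $H$ with probability $1/(kH)$ and $0$ otherwise. As $H\to\infty$, both homogeneous teams are worth $1$, while the best mixed team is worth $2-1/k$. A ranking by any function of the distribution, with ties broken unfavourably, selects a homogeneous team. We therefore use several scores and combine them in a linear program.

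**Summary of Contributions.** Our scores measure the expected gain when an agent joins a benchmark team of prescribed value. They give the following guarantees under the hypotheses of [SVY16], and more generally under the extended diminishing returns condition of [SVY21].

| | [SVY16, SVY21] | This paper |
|---|---|---|
| Problem (1) | $1/7.328$; one score | $1-1/e-\varepsilon$; $O_\varepsilon(1)$ randomized scores |
| Problem (2) | $1/[24(\log k+1)]$; $k$ scores | $1-1/e-\varepsilon$; $O_\varepsilon(\log k)$ deterministic scores |
| Ratio between the bounds of the sketch | $12(\log k+1)$; $k$ scores | $(1+\varepsilon)e/(e-1)$; $O_\varepsilon(\log k)$ deterministic scores |

The first row is our main result, Theorem 2. Theorem 4 shows that its factor cannot be improved with $o(\log k)$ bits per agent. The second row also covers Problem (1), so randomized scores are used only to make the number of scores independent of $k$. Our approximation guarantees hold in expectation.

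**Related Work.** Kleinberg and Raghu [KR15] obtained a constant factor for sums of top order statistics. The closest work is [SVY16] and its journal version [SVY21], whose guarantees are, to our knowledge, the best published for this class. Lee, Vojnovic and Yun [LVY23] extended replication scores to budget constraints. Vojnović and Wang [VW22] use $O(k\log k)$ support points per agent to sketch weakly homogeneous functions, with a factor approaching $4$ in the best case. When the full distributions are available, approximation schemes are known for particular functions, including best-shot (see [MNPR20]) and top-$r$ (see [Liu26]).

We use several known ideas. The upper bound in our sketch appears, at one benchmark value, in the proof of Theorem 2 of [SVY16]. The sketch is a one-parameter analogue of the relaxation $f^*$ of Calinescu, Chekuri, Pál and Vondrák [CCPV07], and its lower bound adapts their Poisson process argument. Our rounding is that of [AS04, GKPS06, CCPV07]. Reserving a few places for exceptional agents appears in [MNPR20], and inverse probability weighting is due to Horvitz and Thompson [HT52]. Our hard production function adapts the one of Nemhauser and Wolsey [NW78].

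**Outline of the Paper.** Section 2 sets up the model. Section 3 gives the scores and the algorithms, and Section 4 the matching impossibility result. Section 5 concludes. Proofs are in the appendices.

## 2 Model and Preliminary Results

### 2.1 Set Functions derived from Expectations

A *production function* $g$ is a measurable function on finite multisets of non-negative reals, with $g(\emptyset)=0$. The performances $X_i\sim F_i$ are independent, and

$$u(S)=\mathbb E\,[g(\{X_i:i\in S\})].$$

The *replication score* $a_i^r$ is the utility of $r$ independent replicas of agent $i$. We assume $a_i^1<\infty$, and write $\mathrm{OPT}$ for the optimal value of Problem (1). In Problem (2), project $j$ has its own function $g_j$ and distributions $F_{i,j}$, and $\sum_j k_j\le n$.

### 2.2 Diminishing Returns Conditions

For a multiset $A$, let $A+z$ be $A$ with $z$ added, and put $\Delta(z\mid A)=g(A+z)-g(A)$. The conditions of [SVY16] are as follows.

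- **(S)** The utility is monotone and submodular for any collection of agents. That is, $\Delta(z\mid A)\ge\Delta(z\mid A')\ge0$ whenever $A\subseteq A'$.
- **(M)** $\Delta(z\mid\{y\})$ is non-increasing in $y$.
- **(B)** $g(\{g^{-1}(g(A)),z\})\le g(A+z)$ for non-empty $A$, where $g^{-1}(v)=\max\{y:g(\{y\})\le v\}$.

We read these conditions as the proofs in [SVY16] use them. Thus (S) covers replicas and deterministic agents, and (B) includes the identity $g(\{g^{-1}(v)\})=v$ on the range of $g$. That identity is automatic when $g(\{y\})$ is continuous in $y$.

Besides (S), we need only the *extended diminishing returns* condition of [SVY21].

- **(E)** For every $v$ in the range of $g$, there is a multiset $A_v$ with $g(A_v)=v$ such that $\Delta(z\mid A_v)\le\Delta(z\mid A)$ for all $z$ and all $A$ with $g(A)\le v$.

**Lemma 1.** *Conditions (S), (M) and (B) imply (E).*

We call $A_v$ the *benchmark at level $v$*. Under (M) and (B) it is a single deterministic partner. Appendix A gives examples.

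### 2.3 Sketches and Rounding

Following [SVY16], a set function $w$ is a *$(p,q)$-sketch* of $u$ if $p\,w(S)\le u(S)\le q\,w(S)$. We will also compare sketches with fractional teams. For $x\in[0,1]^N$, let $\bar u(x)$ be the expected utility of a set that contains each $i$ independently with probability $x_i$. The following standard fact lets us round without evaluating any utility.

**Lemma 2.** *Let $x_{ij}\in[0,1]$ satisfy $\sum_jx_{ij}\le1$ for all $i$ and $\sum_ix_{ij}\le k_j$ for all $j$. From $x$ and the team sizes alone, one can sample in polynomial time a feasible solution of Problem (2) with $\mathbb E\,u_j(S_j)\ge\bar u_j(x_{\cdot j})$ for every $j$.*

## 3 Approximation Guarantees of Test-Score Algorithms

Throughout this section, all production functions satisfy (S) and (E).

### 3.1 Benchmark Test Scores

In a *test-score algorithm*, each agent $i$ issues a *report*, which is a list of scores computed from $g$, $k$ and $F_i$. The scores are *randomized* if they also depend on the agent's private random bits. The team is chosen from the reports alone, with no access to $u$ or to the distributions.

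**Definition 1** (benchmark test scores). For $v$ in the range of $g$, let

$$b_i(v)=\mathbb E\,[\Delta(X_i\mid A_v)].$$

For any other $v\ge0$, let $b_i(v)$ be the infimum of $b_i(w)$ over $w\le v$ in the range of $g$.

By (S) and (E), the function $b_i$ is non-increasing and $0\le b_i(v)\le a_i^1$. Define

$$V(x)=\inf_{v\ge0}\Big\{v+\sum_{i\in N}x_i\,b_i(v)\Big\},\qquad x\in[0,1]^N.$$

**Theorem 1.** *For every $S\subseteq N$ and $x\in[0,1]^N$,*

$$u(S)\le V(\mathbf 1_S)\qquad\text{and}\qquad \bar u(x)\ge(1-1/e)\,V(x).$$

*In particular, $S\mapsto V(\mathbf 1_S)$ is a $(1-1/e,\,1)$-sketch of $u$.*

The function $V$ is concave. Maximizing it and applying Lemma 2 therefore loses the factor $1-1/e$ only once. It remains to compress each curve $b_i$ into a short report.

Fix $\varepsilon\in(0,1/e)$ and put $\delta=\varepsilon/10$. Let $\Gamma=\{(1+\delta)^l:l\in\mathbb Z\}$, and let $\lfloor\cdot\rfloor_\Gamma$ denote rounding down to $\Gamma\cup\{0\}$. For $v\in\Gamma$, define

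$$\alpha_i=\lfloor a_i^1\rfloor_\Gamma,\qquad \beta_i=\lfloor a_i^k\rfloor_\Gamma,\qquad s_i(v)=\begin{cases}\lfloor b_i(v)\rfloor_\Gamma&\text{if } b_i(v)\ge\delta v/k,\\ 0&\text{otherwise.}\end{cases}$$

Then $s_i(v)\le\min\{b_i(v),\alpha_i\}$ and $\alpha_i\le\beta_i\le2k\alpha_i$. Let $L$ be a set of $\lfloor\delta k\rfloor$ agents with the largest $\beta_i$. We call them the *leaders*.

**Lemma 3.** *Let $v\in\Gamma$ and $|S|\le k$. Then:*

1. *$u(S)\le(1+\delta)\big(v+\sum_{i\in S}s_i(v)\big)$.*
2. *$s_i(v)=0$ if $v\ge2\beta_i/\delta$.*
3. *$\sum_{i\in S}s_i(v)\le2\,\mathrm{OPT}$ if $v\ge2\,\mathrm{OPT}$.*
4. *$\beta_i\le2\,\mathrm{OPT}/\delta$ for every $i\notin L$.*

### 3.2 Submodular Function Maximization

The levels that matter lie between $\delta\,\mathrm{OPT}$ and $\mathrm{OPT}$, but an agent does not know $\mathrm{OPT}$. For a non-leader, Lemma 3 shows that a short window around $\beta_i$ contains every relevant level with a non-zero score. For a leader, the relevant levels may lie at any of about $\log k$ scales.

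We handle this by hiring all the leaders, which uses at most a $\delta$ fraction of the places. To choose the other members we then need only the *sum* of the leaders' scores. This sum can be estimated if each agent reports on one additional, randomly chosen scale.

**Definition 2** (the report). Let $K=5/\delta^5$, and define the windows

$$I_i=[\delta^2\beta_i/2,\ 2\beta_i/\delta],\qquad I_{i,0}=[\delta\alpha_i,\ K\alpha_i],\qquad I_{i,\ell}=(2^{\ell-1}K\alpha_i,\ 2^\ell K\alpha_i]\quad(\ell\ge1).$$

Agent $i$ draws $J_i$ with $\Pr[J_i=\ell]=2^{-\ell}$ for $\ell\ge1$. It reports $\alpha_i$, $\beta_i$ and three lists, one for each of $I_i$, $I_{i,0}$ and $I_{i,J_i}$. Each list contains the pairs $(v,s_i(v))$ for which $v\in\Gamma$ lies in that window and $s_i(v)\neq0$.

**Algorithm 1: Team Selection from Benchmark Scores**

1. Let $\alpha=\max_i\alpha_i$. If $\alpha=0$, return any team. Otherwise let $G=\Gamma\cap[\delta\alpha,2k\alpha]$ and determine $L$.
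2. For $v\in G$, set
$$\hat s_i(v)=\begin{cases}s_i(v)\,\mathbf 1\{v\in I_i\}&\text{if } i\notin L,\\ s_i(v)\big(\mathbf 1\{v\in I_{i,0}\}+2^{J_i}\mathbf 1\{v\in I_{i,J_i}\}\big)&\text{if } i\in L.\end{cases}$$
3. Let $P=\{x\in[0,1]^N:\sum_ix_i\le k,\ x_i=1\text{ for } i\in L\}$. For each $t\in G$, solve the linear program
$$\text{maximize } Z\quad\text{subject to}\quad x\in P,\qquad v+\sum_ix_i\hat s_i(v)\ge Z+2t\quad\text{for all } v\in G,\ v\ge t.$$
4. Take a solution with the largest $Z$ over all $t$, and round its $x$ by Lemma 2.

Step 2 uses only the reports. A non-empty third list determines $J_i$, and an empty one contributes zero.

**Theorem 2** (main theorem). *Suppose that $g$ satisfies (S), (M) and (B), or more generally (S) and (E). Algorithm 1 runs in polynomial time and returns a team $S$ of size $k$ with*

$$\mathbb E\,u(S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

*Each report consists of $O(\varepsilon^{-1}\log(1/\varepsilon))$ numbers, and can be encoded by $\alpha_i$ and $O_\varepsilon(\log\log k)$ further bits.*

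### 3.3 Submodular Welfare Maximization

Let $k=\max_jk_j$, and define $b_{ij}$, $\alpha_{ij}$, $s_{ij}$ and $V_j$ for project $j$ as above. Agent $i$ now reports $s_{ij}(w)$ at all levels $w$ in

$$R_{ij}=\Gamma\cap[\delta\alpha_{ij},\ 4k\alpha_{ij}/\delta].$$

With the convention $\max\emptyset=0$, put

$$\tilde b_{ij}(v)=\max\{s_{ij}(w):w\in R_{ij},\ w>v\},\qquad \tilde V_j(x)=\min_{v\ge0}\Big\{v+\sum_ix_i\tilde b_{ij}(v)\Big\}.$$

The algorithm maximizes $\sum_j\tilde V_j(x_{\cdot j})$ over the fractional assignments of Lemma 2, and rounds the maximizer.

**Theorem 3.** *This algorithm uses $O(\varepsilon^{-1}\log(k/\varepsilon))$ deterministic scores per agent and project. It runs in polynomial time, and its expected welfare is at least $1-1/e-\varepsilon$ times the optimum of Problem (2). Moreover, $S\mapsto\tilde V_j(\mathbf 1_S)$ is a $(1-1/e,\,1+\varepsilon)$-sketch of $u_j$ on sets of size at most $k$.*

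## 4 Limits of Test Scores

The usual hardness results at $1-1/e$ concern arbitrary submodular functions, so they do not settle the question for our class. The next theorem does so for short reports. Some bound on precision is necessary, since a single real number can encode a whole distribution.

**Theorem 4.** *For every $\varepsilon\in(0,1/e)$ there is $\gamma>0$ such that, for all sufficiently large $k$, some $g$ satisfying (S), (M) and (B) has the following property. No test-score algorithm in which each agent has at most $k^\gamma$ possible reports achieves the factor $1-1/e+\varepsilon$ in expectation on all instances with $n=k^2$ and $1/(2k)\le a_i^1\le1/k$ for every $i$.*

*This holds even if reports may depend on the agent's index and on shared randomness, and the selection rule knows $g$ and has unlimited computation. As a function of the vector of performances, $g$ is continuous, non-decreasing and submodular.*

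On these instances Algorithm 1 uses only $(\log k)^{O_\varepsilon(1)}$ possible reports. Thus $O_\varepsilon(\log\log k)$ bits per agent bring the factor within $\varepsilon$ of $1-1/e$, and exceeding it by a constant requires $\Omega(\log k)$ bits.

## 5 Conclusion

For the production functions of [SVY16], a constant number of scores per agent recovers the guarantee of the value-oracle greedy algorithm, up to an arbitrarily small loss. No scheme with reports of $o(\log k)$ bits does better. We leave open whether a constant number of *deterministic* scores of the same precision can approach $1-1/e$, and whether the number of scores for Problem (2) can be made independent of $k$ at this factor.

## A Benchmark Scores for Some Production Functions

The table gives $b_i(v)$ for $v$ in the range of $g$.

| Production function | $b_i(v)$ |
|---|---|
| Total production $h(\sum z)$, with $h$ concave, increasing and $h(0)=0$ | $\mathbb E[h(h^{-1}(v)+X_i)]-v$ |
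| Best-shot $\max z$ | $\mathbb E[(X_i-v)^+]$ |
| CES $(\sum z^p)^{1/p}$, with $p\ge1$ | $\mathbb E[(v^p+X_i^p)^{1/p}]-v$ |
| Success probability $1-\prod(1-h(z))$ | $(1-v)\,\mathbb E[h(X_i)]$ |
| Sum of the $r$ largest performances | $\mathbb E[(X_i-v/r)^+]$ |

In the first four cases, $\Delta(z\mid A)$ depends on $A$ only through $g(A)$ and is non-increasing in it. Hence any multiset of value $v$ is a benchmark.

In the last case, $\Delta(z\mid A)=(z-z_{(r)})^+$, where $z_{(r)}\le g(A)/r$ is the $r$-th largest entry of $A$, or $0$ if there is none. Hence $r$ copies of $v/r$ form a benchmark.

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Take $A_v=\{g^{-1}(v)\}$. Let $A$ be non-empty with $g(A)=w\le v$. Condition (B) gives $\Delta(z\mid A)\ge\Delta(z\mid A_w)$. Since $g^{-1}(w)\le g^{-1}(v)$, condition (M) gives $\Delta(z\mid A_w)\ge\Delta(z\mid A_v)$. For $A=\emptyset$, use (S). ∎

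### B.2 Proof of Lemma 2

View the fractional entries of $x$ as the edges of a bipartite graph between agents and projects. Choose a simple cycle, or a maximal path if there is no cycle. Let $d$ alternate between $+1$ and $-1$ along it and vanish elsewhere. Let $[t_-,t_+]$ be the interval of $t$ for which all entries of $x+td$ lie in $[0,1]$, so that $t_-<0<t_+$. Replace $x$ by $x+td$, where $t\in\{t_-,t_+\}$ is random with mean zero. At least one more entry becomes integral.

Row and column sums change only at the ends of a maximal path. Such a vertex has exactly one fractional entry and an integer capacity, so its constraint still holds.

In each column, at most two entries change. If two change, they move in opposite directions. The function $\bar u_j$ is multilinear, and its mixed second derivatives are non-positive by submodularity. It is therefore convex along $d$, and its expectation does not decrease.

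After at most $nm$ steps, $x$ is integral. Fill any vacant places with unused agents, which cannot lower a utility. ∎

### B.3 Proof of Lemma 3

We use Theorem 1, whose proof does not depend on this lemma. It applies to any finite collection of agents, including replicas.

*Part 1.* By definition, $b_i(v)\le(1+\delta)s_i(v)+\delta v/k$. Substitute this into $u(S)\le v+\sum_{i\in S}b_i(v)$.

*Parts 2 and 3.* Let $T$ be any team, and let $c>\frac e{e-1}u(T)$. Then $V(\mathbf 1_T)<c$, so some $w\ge0$ satisfies $w+\sum_{i\in T}b_i(w)<c$. In particular $w<c$, and monotonicity gives

$$\sum_{i\in T}b_i(v)<c\qquad\text{for all } v\ge c. \tag{3}$$

For Part 2 we may assume $\beta_i>0$. Apply (3) to $k$ replicas of $i$ with $c=2\beta_i$, which is allowed because $(1+\delta)\frac e{e-1}<2$. For $v\ge2\beta_i/\delta$ we obtain $k\,b_i(v)<2\beta_i\le\delta v$, so $s_i(v)=0$.

For Part 3 we may assume $\mathrm{OPT}>0$. Apply (3) to $S$ with $c=2\,\mathrm{OPT}$.

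*Part 4.* Let $T=L\cup\{i\}$, so that $\delta k<|T|\le k$. Every $l\in T$ satisfies $\beta_i\le a_l^k\le w+k\,b_l(w)$ for all $w\ge0$. Summing over $T$ and dividing by $k$ gives

$$\delta\beta_i\le w+\sum_{l\in T}b_l(w).$$

Hence $\mathrm{OPT}\ge u(T)\ge(1-1/e)\,\delta\beta_i\ge\delta\beta_i/2$. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 1

**Upper bound.** For $w$ in the range of $g$, condition (S) gives

$$g(\{X_i:i\in S\})\le g(A_w)+\sum_{i\in S}\Delta(X_i\mid A_w).$$

Thus $u(S)\le w+\sum_{i\in S}b_i(w)$. Given any $v\ge0$, choose a non-decreasing sequence of such $w\le v$ along which $b_i(w)\to b_i(v)$ for all $i\in S$. This is possible by Definition 1 and the monotonicity of the $b_i$. We obtain $u(S)\le v+\sum_{i\in S}b_i(v)$.

**Lower bound.** Fix an integer $T\ge n$ and build a team in $T$ independent rounds. In each round, add a fresh replica of agent $i$ with probability $x_i/T$, and add nobody with the remaining probability. Let $W_t$ be the realized production after $t$ rounds.

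The number $W_t$ lies in the range of $g$. By (E), given the past, a fresh replica of $i$ adds at least $b_i(W_t)$ in expectation. Therefore

$$\mathbb E[W_{t+1}-W_t\mid\text{past}]\ge\frac1T\sum_ix_ib_i(W_t)\ge\frac{V(x)-W_t}{T}.$$

Since $W_0=0$, induction gives

$$\mathbb E\,W_T\ge\big(1-(1-1/T)^T\big)V(x)\ge(1-1/e)V(x).$$

For $c\in\mathbb Z_{\ge0}^N$, let $f(c)$ be the utility of a team with $c_i$ replicas of each agent $i$. Then $\mathbb E\,W_T=\mathbb E f(C^T)$, where $C^T$ counts the replicas added. As $T\to\infty$, the vector $C^T$ converges in distribution to a vector $C$ of independent Poisson variables with means $x_i$. We have $0\le f(c)\le\sum_ic_ia_i^1$ and $\mathbb E[(C_i^T)^2]\le2$, so the variables $f(C^T)$ are uniformly integrable. Hence

$$\mathbb E f(C)\ge(1-1/e)V(x).$$

Finally, fix all coordinates except the $i$-th, and write $f$ as a function $\psi(c_i)$. By (S),

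$$\psi(l)\le\psi(0)+l\,(\psi(1)-\psi(0))$$

for all integers $l\ge0$, with equality for $l\in\{0,1\}$. So replacing $C_i$ by an independent Bernoulli variable of mean $x_i$ cannot decrease $\mathbb E f$. Replacing all coordinates in turn gives $\bar u(x)\ge\mathbb E f(C)$. ∎

### C.2 Proof of Theorem 2

**Size and running time.** The endpoints of each window have ratio $\delta^{-O(1)}$. Each window therefore contains $O(\delta^{-1}\log(1/\delta))$ points of $\Gamma$.

By Lemma 3(2), every reported pair satisfies

$$\delta^2\alpha_i/2\le v\le4k\alpha_i/\delta,\qquad \delta v/(2k)\le s_i(v)\le\alpha_i.$$

Hence every reported number, including $\beta_i$, has the form $\alpha_i(1+\delta)^l$ for an integer $l$ with $|l|=O(\delta^{-1}\log(k/\delta))$. This proves the bound on the number of bits. The algorithm solves $|G|=O(\delta^{-1}\log(k/\delta))$ linear programs of polynomial size.

If $\alpha=0$, every team is optimal. Otherwise $\alpha\le\mathrm{OPT}\le(1+\delta)k\alpha$. Let $t_0$ be the smallest point of $\Gamma$ that is at least $\delta\,\mathrm{OPT}$. Then $t_0\in G$ and $t_0\le1.1\,\delta\,\mathrm{OPT}$. Put $G_0=\{v\in G:v\ge t_0\}$.

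**Step 1: the estimates are accurate on $G_0$.** Let $v\in G_0$. For $i\notin L$, Lemma 3(4) gives $v\ge\delta^2\beta_i/2$. So either $v\in I_i$, or $s_i(v)=0$ by Lemma 3(2). In both cases $\hat s_i(v)=s_i(v)$.

A leader with $\alpha_i=0$ has $\hat s_i(v)=s_i(v)=0$. For any other leader, $v\ge\delta\alpha_i$, so $v$ lies in exactly one window $I_{i,\ell}$ with $\ell\ge0$. If $\ell=0$, the estimate is exact. If $\ell\ge1$, it has mean $s_i(v)$ and variance at most

$$2^\ell s_i(v)^2\le2^\ell\alpha_i\,s_i(v)\le\frac{2v}K\,s_i(v).$$

Write $\sigma(v)=\sum_{i\in L}s_i(v)$ and $\hat\sigma(v)=\sum_{i\in L}\hat s_i(v)$. The $J_i$ are independent, and $L$ does not depend on them. Chebyshev's inequality gives

$$\Pr\big[|\hat\sigma(v)-\sigma(v)|>\delta(v+\sigma(v))\big]\le\frac{2}{K\delta^2}\cdot\frac{v\,\sigma(v)}{(v+\sigma(v))^2}\le\frac{4}{K\delta^2}\cdot\frac{\mathrm{OPT}}v.$$

The last step uses $v\sigma/(v+\sigma)^2\le\min\{1,\sigma/v\}$ and Lemma 3(3).

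Summing a geometric series gives $\sum_{v\in G_0}\mathrm{OPT}/v\le1.1/\delta^2$. The failure probabilities thus total at most $4.4/(K\delta^4)<\delta$. Every $x\in P$ equals $1$ on $L$. So with probability at least $1-\delta$, simultaneously for all $x\in P$ and $v\in G_0$,

$$1-\delta\ \le\ \frac{v+\sum_ix_i\hat s_i(v)}{v+\sum_ix_is_i(v)}\ \le\ 1+\delta. \tag{4}$$

In Steps 2 and 3 we assume (4), and let $(t,x,Z)$ be the solution chosen by the algorithm.

**Step 2: $Z$ is large.** Let $S^*$ be an optimal team. Let $x^\circ$ equal $1$ on $L$, equal $1-\delta$ on $S^*\setminus L$, and vanish elsewhere. Then $x^\circ\in P$. For $v\in G_0$, inequality (4) and Lemma 3(1) give

$$v+\sum_ix_i^\circ\hat s_i(v)\ge(1-\delta)^2\Big(v+\sum_{i\in S^*}s_i(v)\Big)\ge(1-3\delta)\,\mathrm{OPT}.$$

The linear program for $t_0$ therefore shows that

$$Z\ge(1-3\delta)\,\mathrm{OPT}-2t_0. \tag{5}$$

**Step 3: $V(x)$ is large.** Fix a real $v\in[0,\mathrm{OPT}]$. Let $w$ be the smallest point of $\Gamma$ that is at least $\max\{v,t,t_0\}$. Then $w\le\max\{(1+\delta)v,t,t_0\}\le2k\alpha$, so $w\in G_0$. Also $s_i(w)\le b_i(w)\le b_i(v)$. The constraint of the linear program at $w$, together with (4), gives

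$$Z+2t\le(1+\delta)\Big(w+\sum_ix_is_i(w)\Big)\le(1+\delta)^2\Big(v+\sum_ix_ib_i(v)\Big)+2t+2t_0.$$

By (5) and the bound $t_0\le1.1\,\delta\,\mathrm{OPT}$,

$$v+\sum_ix_ib_i(v)\ge\frac{1-8\delta}{(1+\delta)^2}\,\mathrm{OPT}\ge(1-10\delta)\,\mathrm{OPT}.$$

The same bound is trivial for $v>\mathrm{OPT}$. Thus $V(x)\ge(1-10\delta)\,\mathrm{OPT}$.

**Step 4: rounding.** Condition on the reports, and apply Lemma 2 and Theorem 1. Since (4) holds with probability at least $1-\delta$,

$$\mathbb E\,u(S)\ge(1-\delta)(1-1/e)(1-10\delta)\,\mathrm{OPT}\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

### C.3 Proof of Theorem 3

The number of scores is $|R_{ij}|=O(\delta^{-1}\log(k/\delta))$. Each $\tilde b_{ij}$ is a right-continuous step function with jumps only in $R_{ij}$. The minimum defining $\tilde V_j$ is therefore attained on $\{0\}\cup\bigcup_iR_{ij}$, and the maximization is a linear program of polynomial size.

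For $w>v$ we have $s_{ij}(w)\le b_{ij}(v)$. Thus $\tilde V_j\le V_j$, and Theorem 1 gives

$$\bar u_j(x)\ge(1-1/e)\,\tilde V_j(x). \tag{6}$$

Conversely, let $|S|\le k$ with $u_j(S)>0$, and let $v\ge0$. Let $w$ be the smallest point of $\Gamma$ strictly above $\max\{v,\delta u_j(S)\}$. For $i\in S$ we have $w>\delta\alpha_{ij}$. So either $w\in R_{ij}$, or $s_{ij}(w)=0$ by Lemma 3(2). In both cases $s_{ij}(w)\le\tilde b_{ij}(v)$. Lemma 3(1), applied at $w$, gives

$$u_j(S)\le(1+\delta)^2\Big(v+\delta u_j(S)+\sum_{i\in S}\tilde b_{ij}(v)\Big).$$

Minimizing over $v$, we obtain

$$\tilde V_j(\mathbf 1_S)\ge(1-3\delta)\,u_j(S), \tag{7}$$

which also holds when $u_j(S)=0$.

Inequalities (6) and (7) prove the claim about the sketch, since $1/(1-3\delta)\le1+\varepsilon$. By (7), the value of the linear program is at least $1-3\delta$ times the optimal welfare. By (6) and Lemma 2, rounding keeps at least a $1-1/e$ fraction of that value in expectation. ∎

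### C.4 Proof of Theorem 4

We hide a few diverse agents among many similar ones. A diverse team will be worth almost $1$, and a team of similar agents about $1-1/e$.

Set

$$r=\lceil6/\varepsilon\rceil,\qquad\eta=1/r,\qquad q=\Big\lfloor\frac{\ln k}{2r\ln r}\Big\rfloor,\qquad d=rq,\qquad\gamma=\frac1{5r^3\ln r}.$$

Let $\xi_0=0$ and $\xi_c=r^c/k$ for $1\le c\le d$. Since $r^d\le\sqrt k$, we have $\xi_d\le k^{-1/2}\le\eta/2$ for large $k$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform over algorithms.

**The production function.** Divide $(0,\infty)$ into *bands*. Band $c\le d$ is $(\xi_{c-1},\xi_c]$, and band $d+1$ is $(\xi_d,\infty)$. A performance $z$ places on each band a *load* equal to the length of that band's intersection with $[0,z]$. For a multiset $A$, let $\lambda_c$ be the total load on band $c$, and put

$$\tau=\sum_{c=1}^{d+1}\lambda_c=\sum_{z\in A}z,\qquad y=\sum_{c=1}^d\min\{\lambda_c,1/d\},\qquad\rho=(y-\eta)^+.$$

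Define

$$g(A)=1-(1-\rho)\,e^{\rho-\tau}.$$

This function is continuous. Since $0\le\rho\le y\le\min\{1,\tau\}$,

$$y-\eta\le g(A)\le1-e^{-\tau}+y. \tag{8}$$

**Verifying the conditions.** Regard $g$ as a function of the load vector. Its right derivative in $\lambda_c$ is $e^{\rho-\tau}$ if $c\le d$ and $\lambda_c<1/d$, and is $(1-\rho)e^{\rho-\tau}$ otherwise. Both $\rho$ and $\tau-\rho$ are non-decreasing in every load. So these derivatives are non-negative, and non-increasing in every load.

It follows that the gain from adding a fixed non-negative load vector is non-negative, and is non-increasing in the existing loads. Adding a performance or raising one adds a non-negative load vector. This proves (S), as well as monotonicity and submodularity in the vector of performances.

If $|A|\le2$, then $y\le2\xi_d\le\eta$, so $g(A)=1-e^{-\tau}$. This gives (M). Since $g<1$ everywhere, it also gives $g^{-1}(v)=-\ln(1-v)$ on the range of $g$. Condition (B) then reads

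$$1-g(A+z)\le(1-g(A))\,e^{-z}.$$

This holds because adding $z$ raises $\tau$ by $z$ and does not lower $\rho$, while $(1-\rho)e^\rho$ is non-increasing in $\rho\ge0$.

**The random instance.** A *type* is a vector $p\in\{1,\dots,r\}^q$. Let $C(p)=\{(l-1)r+p_l:1\le l\le q\}$. An agent of type $p$ performs $\xi_c$ with probability $1/(kq\xi_c)$ for each $c\in C(p)$, and performs $0$ otherwise. These probabilities sum to at most $1$. The mean performance is $1/k$, and $a_i^1=\mathbb E[1-e^{-X_i}]\in[1/(2k),1/k]$.

Draw a uniform type $h$, and let $D$ be the set of types within Hamming distance $\eta q$ of $h$. Independently, each of the $k^2$ agents is *special* with probability $\theta=2/k$, and *ordinary* otherwise. Special agents receive independent uniform types. Ordinary agents receive independent uniform types from $D$.

**The optimum is close to $1$.** With probability $1-o(1)$ there are at least $k$ special agents. Condition on this event and take the first $k$ of them. Averaged over their types, they perform $\xi_c$ independently, each with probability $1/(kd\xi_c)$.

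Let $Y_c$ be $\xi_c$ times the number of them who do so. It has mean $1/d$ and variance at most $\xi_d/d$, and $\lambda_c\ge(1-\eta)Y_c$. Therefore

$$\mathbb E\,y\ge(1-\eta)\sum_{c=1}^d\Big(\frac1d-\mathbb E\Big|Y_c-\frac1d\Big|\Big)\ge(1-\eta)\big(1-\sqrt{d\xi_d}\big)=1-\eta-o(1).$$

By (8),

$$\mathbb E\,\mathrm{OPT}\ge1-2\eta-o(1). \tag{9}$$

**Good teams need many special agents.** Fix an instance, and a team $S$ of size $k$ with $Q$ special agents. The bands in $C(h)$ contribute at most $q/d=\eta$ to $y$.

Consider the expected load that an agent places on all other bands. For a special agent it is at most $1/k$. For an ordinary agent of type $p$, the indices in $C(p)\setminus C(h)$ number at most $\eta q$, and so contribute at most $\eta/k$. A performance $\xi_c$ with $c\in C(h)$ places at most $\eta\xi_c$ outside band $c$, so the remaining indices also contribute at most $\eta/k$.

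Hence $\mathbb E\,y\le3\eta+Q/k$. Since $\mathbb E\,\tau=1$, inequality (8) and Jensen's inequality give

$$u(S)\le1-1/e+3\eta+Q/k. \tag{10}$$

**Short reports do not reveal the special agents.** Fix all random bits of the algorithm. Each agent's reporting rule then partitions the types into at most $k^\gamma$ classes. Call a class *exposed* if it is disjoint from $D$.

We use McDiarmid's inequality [McD89]. If a function of $q$ independent variables changes by at most $1$ when one variable changes, then each one-sided deviation of at least $a\ge0$ from its mean has probability at most $e^{-2a^2/q}$.

Apply this to the Hamming distance from a uniform type to a class $\Lambda$, and let $\mu$ be its mean. If $\mu\ge\eta q/2$, then $|\Lambda|/r^q\le e^{-\eta^2q/2}$. Otherwise, $\Pr_h[\Lambda\text{ is exposed}]\le e^{-\eta^2q/2}$. In either case,

$$\frac{|\Lambda|}{r^q}\,\Pr_h[\Lambda\text{ is exposed}]\le e^{-\eta^2q/2}.$$

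Only special agents can have types in exposed classes, and their types are independent of $h$. By the choice of $\gamma$ and $q$, the expected number of agents in exposed classes is at most

$$k^2\theta\,k^\gamma e^{-\eta^2q/2}=o(k).$$

Given $h$, the agents are independent. A class that is not exposed contains a type in $D$, so an ordinary agent falls in it with probability at least $r^{-q}$. Conditional on $h$ and on all reports, an agent in such a class is therefore special with probability at most

$$\frac{\theta}{(1-\theta)r^{-q}}\le\frac4{\sqrt k}.$$

The selected team is determined by the reports. Hence $\mathbb E\,Q\le o(k)+4\sqrt k=o(k)$.

Averaging over the random bits and using (10), we obtain

$$\mathbb E\,u(S)\le1-1/e+3\eta+o(1).$$

A guarantee of $1-1/e+\varepsilon$ on every instance would give, by (9),

$$\mathbb E\,u(S)\ge1-1/e+\varepsilon-2\eta-o(1).$$

Since $\varepsilon\ge6\eta$, these bounds contradict each other for large $k$. ∎
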